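# ON UNDISCOUNTED MARKOVIAN DECISION PROCESSES THAT ARE SOLVABLE FOR EVERY REWARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We determine which transition laws give the functional equations of undiscounted dynamic programming a bounded solution for every bounded reward. Action spaces are compact, and rewards and transition probabilities (set by set) are continuous in the action. No recurrence hypothesis is made. For a Borel state space and a scalar gain, it is necessary and sufficient that the process be weakly communicating and satisfy Doeblin's condition uniformly over all policies. For a denumerable state space and a vector gain, three conditions on the transition law are together necessary and sufficient. For a finite state space, with semi-Markovian holding times allowed, they reduce to one: the positive probabilities of leaving a maximal communicating class must be bounded away from zero. Finally, for finitely many states and unit holding times, a bias-optimal policy exists for every reward if and only if the number of subchains depends continuously on the policy.*

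Keywords: Markovian decision processes; optimality equations; Doeblin condition; bias optimality.

## 1. INTRODUCTION

The gain $g$ and the relative values $v$ of an undiscounted Markovian decision process are sought as a solution of

$$g_i=\max_{k\in K(i)}P_i^k g,\qquad i\in S,\tag{1.1}$$

$$g_i+v_i=\max_{k\in L(g,i)}\,[\,q_i^k+P_i^k v\,],\qquad i\in S,\tag{1.2}$$

where $L(g,i)$ is the set of maximizers in (1.1). Here $q_i^k$ is the reward and $P_i^k$ is the law of the next state when action $k$ is used in state $i$, and $P_i^kx=\int x\,dP_i^k$. If $g$ is required to be a scalar, the pair reduces to

$$g+v_i=\max_{k\in K(i)}\,[\,q_i^k+P_i^k v\,],\qquad i\in S.\tag{1.3}$$

We assume throughout:

- $S$ is a Borel space, and $K$ is a measurable multifunction with non-empty compact values in a Polish space;
- $P$ is a Borel kernel, and $k\mapsto P_i^kx$ is continuous for each $i$ and each bounded Borel $x$.

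A *reward* is a bounded Borel function $q_i^k$, continuous in $k$. A *state reward* is one that does not depend on $k$. A *solution* always consists of bounded Borel functions. Holding times equal one, except in section 5.

For finite $S$, Schweitzer [11] proved that (1.1), (1.2) are solvable exactly when a maximal-gain policy exists and the bias vectors of such policies are bounded above. That test concerns one reward and requires knowledge of the optimal policies. One would rather check a property of the transition law alone. He gives several sufficient properties, the weakest being continuity of the number of subchains as a function of the policy. Our goal is to find the exact ones. Two examples show the difficulty.

EXAMPLE 1 ([11], after [12]): State 2 is absorbing with reward 0. In state 1, action $k\in[0,1]$ earns $k$ and leads to state 2 with probability $k^2$. The equations have no solution.

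EXAMPLE 2: There are two states, and in each the action $k\in[0,1]$ causes a change of state with probability $k$. The number of subchains is again discontinuous. But the process is communicating, so the equations are solvable for every reward [2].

A vanishing transition probability is thus harmful in one case and harmless in the other. With infinitely many states there is a further difficulty: the time needed to move about may be unbounded.

Theorem 1 settles the question for (1.3) on a Borel space. Theorem 2 settles it for (1.1), (1.2) on a denumerable space. Theorem 3 gives the answer for the finite semi-Markovian model of [11]. Theorem 4 shows that, for finite $S$, Schweitzer's continuity condition is exactly what the higher-order criteria require.

We turn to earlier work. Many sufficient conditions for (1.3) are known, and [7] surveys them for Borel spaces. For denumerable spaces, Federgruen, Schweitzer and Tijms [6] combine recurrence to a finite set with communication. This is essentially the sufficiency half of theorem 1 in that case. Zijm [14] gives sufficient conditions for the denumerable multichain equations. Wang and Atia [13] recently carried Schweitzer's criterion for a given reward over to robust processes.

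Converses have been known in narrower settings.

- With one action per state the problem is linear, and belongs to uniform ergodic theory [9].
- For finite $S$ and scalar gain, Akian, Gaubert and Hochart [1] characterize solvability for all state rewards, even for games.
- For denumerable $S$ and scalar gain, Cavazos-Cadena [4, 5] posed our question. He answered it under additional recurrence assumptions on the stationary policies, or for solutions having an additional property. Our use of specially built test rewards is in the spirit of his work.

We know of no earlier converse for controlled Borel models, or for a vector gain with unrestricted chain structure. The classes used below are, for finite $S$, those of Bather [2] and of Ross and Varadarajan [10].

## 2. NOTATION AND PRELIMINARIES

We write $\|x\|$ for the supremum norm, $\operatorname{sp}x=\sup x-\inf x$, and $1_D$ for the indicator of $D$. A *policy* is a Borel selector $f(i)\in K(i)$, with kernel $P(f)$ and reward $q(f)$. By Castaing's theorem [3] there are policies $f_1,f_2,\dots$ whose values are dense in each $K(i)$. Hence

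$$(U_qx)_i=\max_{k\in K(i)}[\,q_i^k+P_i^kx\,],\qquad U=U_0,$$

map bounded Borel functions to bounded Borel functions. These operators are monotone and commute with the addition of constants, so they are non-expansive.

For a uniformly bounded sequence $x_m$,

$$U_q(\liminf x_m)\le\liminf U_qx_m\le\limsup U_qx_m\le U_q(\limsup x_m).\tag{2.1}$$

The first inequality is Fatou's lemma. For the last, apply Dini's theorem on $K(i)$ to the decreasing sequence $k\mapsto P_i^k(\sup_{l\ge m}x_l)$.

Let $V_n^q=U_q^n0$ be the maximal $n$-step return. If $(g,v)$ solves (1.3), then $U_q^nv=v+ng$, and so

$$|V_n^q-ng|\le\operatorname{sp}v.\tag{2.2}$$

For a Borel set $D$ put $R_0^D=M_0^D=1_D$ and

$$R_{n+1}^D=\max(1_D,\,UR_n^D),\qquad M_{n+1}^D=1_D\cdot UM_n^D.$$

Thus $R_n^D$ is the largest probability of *reaching* $D$ by time $n$, and $M_n^D$ is the largest probability of *maintaining* the process in $D$ through time $n$. Both increase with $D$. As $n$ grows, $R_n^D$ increases and $M_n^D$ decreases.

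We say that $D$ *passes the $(n,\delta)$ test* if

$$R_n^D\ge\delta\ \text{ everywhere}\qquad\text{or}\qquad M_n^D\le1-\delta\ \text{ everywhere}.$$

A set that passes the $(n,\delta)$ test passes it for all larger $n$.

LEMMA 1: *Let $0\le u\le1$, $\|Uu-u\|\le\varepsilon$ and $\theta>0$. Then*

$$R_n^{\{u\ge\theta\}}\le\frac{u+n\varepsilon}{\theta},\qquad M_n^{\{u\ge1-\theta\}}\ge1-\frac{1-u+n\varepsilon}{\theta},\qquad M_n^{\{u\le\theta\}}\ge1-\frac{u+n\varepsilon}{\theta}.$$

*Proof:* In each case call the set $D$ and the right side $y_n$. In the first case $y_n\ge1_D$ and $Uy_n\le y_{n+1}$. In the other two, $y_n\le1_D$ and $Uy_n\ge y_{n+1}$. To see the last inequality, use an action maximizing $P_i^ku$ in the second case and any action in the third. Induction on $n$ completes the proof. □

LEMMA 2: *For every Borel set $D$,*

$$(n+1)M_n^D\le V_{n+1}^{1_D}\le(n+1)R_n^D.\tag{2.3}$$

*If* (1.3) *with reward $1_D$ has a solution with $4\operatorname{sp}v\le n+1$, then $D$ passes the $(n,1/4)$ test.*

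*Proof:* The bounds follow by induction from $V_{n+1}^{1_D}=1_D+UV_n^{1_D}$, treating states in $D$ and outside $D$ separately. Combine them with (2.2). If $g\ge1/2$ we get $R_n^D\ge1/4$. Otherwise $M_n^D\le3/4$. □

## 3. MAIN RESULT FOR A SCALAR GAIN

Call a Borel set $E$ *closed* if $P_i^k(E)=1$ for all $i\in E$ and all $k\in K(i)$. Call it *tenable* if each $i\in E$ has some action with $P_i^k(E)=1$. Consider two conditions.

**(3.1)** *Doeblin's condition, uniformly over policies.* There are a probability measure $\nu$, an integer $n$ and $\delta>0$ such that $\nu(D)\le\delta$ implies $M_n^D\le1-\delta$ everywhere.

**(3.2)** *Weak communication.* Every non-empty closed set meets every non-empty tenable set.

THEOREM 1: *Under the assumptions of section 1, the following are equivalent.*

*(a) Equation* (1.3) *has a solution for every state reward.*

*(b) Conditions* (3.1) *and* (3.2) *hold.*

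*(c) There is $c<\infty$ with $\operatorname{sp}x\le c\,\|Ux-x\|$ for all bounded Borel $x$.*

*(d) Equation* (1.3) *has a solution for every reward, and there is $c<\infty$ such that all solutions satisfy $\operatorname{sp}v\le c\operatorname{sp}q$.*

*(e) For some $n\ge1$ and $\delta>0$, every Borel set passes the $(n,\delta)$ test.*

*Under (e) one may take $c=2n/\delta$ in (c) and (d).*

*Proof:* **(a) implies (b).** Suppose a closed set $E$ and a tenable set $F$ are non-empty and disjoint. By (2.3), $V_n^{1_F}$ equals $0$ on $E$ and $n$ on $F$. This contradicts (2.2), so (3.2) holds.

To prove (3.1), fix a state $i_0$ and put

$$\bar P=\sum_{m\ge1}2^{-m}P(f_m),\qquad \nu=\sum_{t\ge0}2^{-t-1}\bar P^{\,t}(i_0,\cdot).$$

Let $x\ge0$ be bounded and vanish $\nu$-almost everywhere. Then so does $\bar Px$, because $\nu\bar P\le2\nu$. So does $Ux$, because the $f_m(i)$ are dense in $K(i)$. Since $\nu\{i_0\}>0$, induction on $n$ gives

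$$\nu(E)=0\ \Longrightarrow\ R_n^E(i_0)=0\quad\text{for all }n.\tag{3.3}$$

Suppose that (3.1) fails for this $\nu$. Then there are sets $D_m$ with $\nu(D_m)\le2^{-m}$ and $\sup M_m^{D_m}>1-2^{-m}$. The sets $E_m=\bigcup_{l\ge m}D_l$ decrease to a null set, and $\sup M_n^{E_m}=1$ for all $m$ and $n$.

By (2.1) and (3.3), $R_n^{E_m}(i_0)\to0$ as $m\to\infty$ for each $n$. We may therefore select a subsequence $F_1\supset F_2\supset\cdots$ of the $E_m$ with $R_{4^j}^{F_{j+1}}(i_0)\le4^{-j}$. The state reward $q=\sum_{j\ge1}2^{-j}1_{F_j}$ satisfies

$$(1-2^{-j})1_{F_j}\le q\le1-2^{-j}+1_{F_{j+1}}\qquad\text{for all }j.$$

Let $(g,v)$ solve (1.3) for this reward. The left inequality and (2.3) give $\sup V_n^q\ge n$ for all $n$, so $g\ge1$ by (2.2). The right inequality and (2.3) give, for $n=4^j$,

$$V_n^q(i_0)\le n-2^j+1.$$

By (2.2), $\operatorname{sp}v\ge2^j-1$ for every $j$, which is impossible.

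**(b) implies (c).** If (c) fails, there are functions $u_m$ with infimum $0$, supremum $1$ and $\|Uu_m-u_m\|\le4^{-m}$. Apply lemma 1 with $\theta=2^{-m}$. For $D=\{u_m\le2^{-m}\}$, and also for $D=\{u_m\ge1-2^{-m}\}$, it gives $\sup M_n^D\ge1-n2^{-m}$. By (3.1), both sets have $\nu$-measure greater than $\delta$ for all large $m$.

Hence some state satisfies $u_m\le2^{-m}$ for infinitely many $m$. Discard all other indices. For the same reason, some state satisfies $u_m\ge1-2^{-m}$ for infinitely many of the remaining indices. Therefore

$$E=\Big\{\sum_m u_m<\infty\Big\},\qquad F=\{\limsup_m u_m=1\}$$

are non-empty, and they are disjoint.

For $i\in E$ and any $k$ we have $P_i^k\sum u_m\le\sum(u_m(i)+4^{-m})<\infty$. So $E$ is closed. By (2.1), the function $\bar u=\limsup u_m$ satisfies $\bar u\le U\bar u$, and $\bar u\le1$. So $F$ is tenable. This contradicts (3.2).

**(c) implies (d).** After adding a constant, assume $0\le q\le\sigma=\operatorname{sp}q$, and write $V_n=V_n^q$. Both $V_{n+1}-V_n$ and $V_{n+1}-UV_n$ take values in $[0,\sigma]$. Hence $\|UV_n-V_n\|\le\sigma$, and (c) gives $\operatorname{sp}V_n\le c\sigma$.

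The sequence $\sup V_n$ is subadditive and $\inf V_n$ is superadditive. After division by $n$ they have a common limit $g$, and $\inf V_n\le ng\le\sup V_n$. Thus $x_n=V_n-ng$ is a bounded orbit of the operator $U_q-g$.

By (2.1), $\bar x=\limsup x_n$ satisfies $\bar x\le U_q\bar x-g$. The orbit of $\bar x$ is therefore increasing. It is bounded, because the operator is non-expansive. By (2.1), its limit solves (1.3).

For any solution, (2.2) gives $0\le g\le\sigma$. Then $Uv-v$ takes values in $[g-\sigma,g]$, and (c) gives $\operatorname{sp}v\le c\sigma$.

**(d) implies (a)** trivially, and **(d) implies (e)** by lemma 2.

**(e) implies (c).** Rescale a non-constant $x$ to a function $u$ with infimum $0$ and supremum $1$. Put $\varepsilon=\|Uu-u\|$ and $D=\{u\ge1/2\}$. Lemma 1 gives $\inf R_n^D\le2n\varepsilon$ and $\sup M_n^D\ge1-2n\varepsilon$. Since $D$ passes the test, $2n\varepsilon\ge\delta$. This is (c) with $c=2n/\delta$. □

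REMARKS ON THEOREM 1: 1. Doeblin's condition is forced on all policies, although a given reward may have only one optimal policy. The policies need not be unichain, as example 2 shows.

2. For denumerable $S$, (3.1) says that some finite set is reached in bounded expected time under all policies. In one direction, choose a finite set whose complement has measure at most $\delta$. In the other, take $\nu$ uniform on the finite set.

3. The passage from (a) to (d) is a uniform boundedness principle for a nonlinear equation. With (2.2) it shows that solvability for each state reward forces $|V_n^q-ng|\le c\operatorname{sp}q$ for all rewards and horizons, with a single constant $c$.

## 4. MAIN RESULT FOR A VECTOR GAIN

In this section $S$ is finite or denumerable. An *ergodic set* is a positive recurrent class of $P(f)$ for some policy $f$. Link two ergodic sets when they intersect. A *class* is the union of a maximal connected family of ergodic sets. Distinct classes are disjoint, and some states may belong to no class.

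A pair $(i,k)$ is *internal* if $i$ lies in a class $C$ and $P_i^k(C)=1$. All other pairs are *external*. The internal actions of a state in a class form a non-empty compact set. Each class is thus the state space of an *internal model*, to which theorem 1 applies.

If $i$ is positive recurrent for $P(f)$, then $(i,f(i))$ is internal. Moreover,

$$\text{a bounded }x\text{ with }Ux\le x\text{ is constant on each class.}\tag{4.1}$$

Indeed, a bounded superharmonic function of an irreducible recurrent chain is constant, so $x$ is constant on each ergodic set. We write $x(C)$ for its value on $C$.

Let $e$ be the indicator of the external pairs. Put $W_0=0$, $W_{n+1}(i)=\sup_k[e_i^k+P_i^kW_n]$ and $W=\lim W_n$. Then $W_i$ is the largest expected number of external steps from $i$, and

$$e_i^k+P_i^kW\le W_i\qquad\text{for all }(i,k).\tag{4.2}$$

For a bounded solution $x$ of (1.1), let $\Gamma(x)$ be the union of the classes $C$ such that

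$$\sup\{P_i^kx:\ i\in C,\ (i,k)\text{ external}\}<x(C),$$

with $\sup\emptyset=-\infty$. These are the classes that cannot be left without a definite loss in $x$.

THEOREM 2: *Let $S$ be finite or denumerable. Equations* (1.1), (1.2) *have a solution for every reward if and only if the following three conditions hold.*

*(A) $W$ is bounded.*

*(B) There are $n\ge1$ and $\delta>0$ such that, in every internal model, every set passes the $(n,\delta)$ test.*

*(C) For each bounded solution $x$ of* (1.1) *there is a policy $f$ with $P(f)x=x$ under which the expected time to reach $\Gamma(x)$ is bounded in the initial state.*

*When they hold, the gain $g$ of a solution is unique for each reward, and $\sup_n\|V_n^q-ng\|<\infty$.*

We first record what a solution $(g,v)$ implies. Let the policy $f$ attain the maxima in (1.2). Then $P(f)g=g$, and summation gives

$$\Big|\sum_{t<n}P(f)^tq(f)-ng\Big|\le\operatorname{sp}v.\tag{4.3}$$

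Consequently,

$$q\le x,\quad Ux\le x,\quad x\text{ bounded}\ \Longrightarrow\ g\le x.\tag{4.4}$$

By (4.1), $g$ is constant on each class $C$, so all internal actions belong to $L(g,i)$. Iterating (1.2) with internal actions gives

$$\text{the maximal }n\text{-step return of the internal model of }C\text{ is at most }ng(C)+\operatorname{sp}v.\tag{4.5}$$

In particular, $g(C)$ is at least the infimum of $q$ over the internal pairs of $C$.

*Proof of necessity:* **(A).** Take finite sets $S_m$ increasing to $S$. Let $d_i^k$ be the distance from $k$ to the internal actions at $i$, taken to be $1$ if there are none. The rewards $e_m=1_{S_m}\min(1,md)$ increase to $e$. Hence $V_n^{e_m}$ increases to $W_n$ as $m\to\infty$.

If $W$ is unbounded, choose $m_l$ and $n_l$ with $\sup V_{n_l}^{e_{m_l}}\ge4^l$, and put $q=\sum_{l\ge1}2^{-l}e_{m_l}$. This reward vanishes on internal pairs. For each $\eta>0$ it exceeds $\eta$ at only finitely many states.

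Let $(g,v)$ be a solution and let $f$ be as in (4.3). A state $j$ with $q(f)_j>0$ is not positive recurrent for $P(f)$, so its expected frequency of visits tends to zero. Thus (4.3) gives $g=0$, and $(0,v)$ solves (1.3). Now (2.2) contradicts $\sup V_{n_l}^q\ge2^l$.

From here on $W$ is bounded. By (4.1) and (4.2), it is constant on classes.

**(B).** Let $0\le\varphi\le1$, and let $(g,v)$ be a solution for the state reward $q=\varphi+2W$. By (4.4), $g\le1+2W$. By (4.5), $g(C)\ge2W(C)$. For an external pair with $i\in C$, (4.2) gives

$$P_i^kg\le1+2P_i^kW\le2W(C)-1<g(C).$$

So $L(g,i)$ consists exactly of the internal actions. Hence, on every class at once, $v$ solves (1.3) for the internal model with reward $\varphi$ and gain $g(C)-2W(C)$.

Every internal model therefore satisfies (a) of theorem 1. By (d) and lemma 2, each class has a least $n(C)$ such that all its subsets pass the $(n(C),1/4)$ test.

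If $n(C)$ is unbounded, choose distinct classes $C_m$ and sets $D_m\subset C_m$ that fail the $(m,1/4)$ test. Take for $\varphi$ the indicator of $\bigcup D_m$. Lemma 2 shows that $D_m$ passes that test as soon as $m+1\ge4\operatorname{sp}v$. This is a contradiction.

**(C).** Let $x$ be a bounded solution of (1.1), and put $\Gamma=\Gamma(x)$. Let $(g,v)$ be a solution for the state reward $q=x-1_{S\setminus\Gamma}$. By (4.4) and (4.5), $g\le x$, with equality on $\Gamma$. We claim that $g=x$.

Fix $\eta>0$ and put $y=x-g-2\eta W$. For each $i\notin\Gamma$ there is an external pair $(j,k)$ with $P_j^kx\ge x_i-\eta$, where $j=i$ or $j$ lies in the class of $i$. This follows from (1.1) if $i$ is in no class, and from the definition of $\Gamma$ otherwise. For this pair,

$$P_j^kg\le g_i,\qquad P_j^kW\le W_i-1,$$

so $P_j^ky\ge y_i+\eta$. Thus $y\le\sup y-\eta$ outside $\Gamma$, while $y\le0$ on $\Gamma$. It follows that $\sup y\le0$. Letting $\eta\to0$ proves the claim.

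The policy $f$ of (4.3) now satisfies $P(f)x=x$ and $\sum_{t<n}P(f)^t1_{S\setminus\Gamma}\le\operatorname{sp}v$ for all $n$. This proves (C). □

Sufficiency rests on two lemmas, which are used again in section 5.

LEMMA 3: *Assign to each class a number $\gamma_C\in[-b,b]$. There is a least bounded function $g\ge-b$ such that $Ug\le g$ and $g\ge\gamma_C$ on each class $C$. It solves* (1.1), *and $g(C)=\gamma_C$ for every $C\subset\Gamma(g)$.*

*Proof:* The constant $b$ has the required properties. So does the infimum $g$ of all functions that have them.

At a state in a class, (1.1) holds by (4.1). At any other state, if $g_i>(Ug)_i$, then replacing $g_i$ by $(Ug)_i$ contradicts minimality.

If $C\subset\Gamma(g)$ and $g(C)>\gamma_C$, then $g-\eta1_C$ has the required properties for small $\eta>0$. This again contradicts minimality. □

LEMMA 4: *Assume (A), (B), (C). Let $q$ be a reward, and let $\gamma_C$ be its gain in the internal model of $C$. Let $g$ be a bounded solution of* (1.1) *with $g(C)\ge\gamma_C$ for all classes, and with equality on $\Gamma(g)$. Then* (1.2) *has a solution $v$, and $V_n^q-ng$ is bounded above uniformly in $n$ and $i$.*

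*Proof:* By (B) and theorem 1, the internal models have solutions $(\gamma_C,h)$ with $0\le h\le b$, for one constant $b$. Put $h=0$ outside the classes.

Take $f$ from (C), applied to $x=g$. Let $\tau$ be the expected time to reach $\Gamma(g)$ under $f$. Define

$$a=\|q\|+\|g\|+b,\qquad y=h+aW,\qquad z=h-a\tau.$$

These functions are bounded and $z\le y$. Every pair satisfies

$$q_i^k-g_i+P_i^ky\le y_i.\tag{4.6}$$

For an internal pair this follows from the equation for $h$ and from $g(C)\ge\gamma_C$. For an external pair it follows from (4.2).

Next, every state has an action $k\in L(g,i)$ with

$$q_i^k-g_i+P_i^kz\ge z_i.\tag{4.7}$$

On $\Gamma(g)$, where $\tau=0$, use an internal action that is optimal for $h$. Elsewhere use $f(i)$. There $P(f)\tau=\tau-1$, so the left side of (4.7) is at least $b-a\tau_i$.

By (4.6) and (4.7), the iterates of $z$ under the map

$$x\mapsto\Big(\max_{k\in L(g,i)}[\,q_i^k-g_i+P_i^kx\,]\Big)_{i\in S}$$

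increase and stay below $y$. By monotone convergence, their limit solves (1.2). Finally, (4.6) and (1.1) give $V_n^q\le ng+y$ by induction. □

*Proof of sufficiency:* Apply lemma 3 to the internal gains, with $b=\|q\|$, and then apply lemma 4. This gives a solution $(g,v)$. Lemma 4 bounds $V_n^q-ng$ from above, and (4.3) bounds it from below.

Let $(g',v')$ be another solution. By (4.3), $-\|q\|\le g'\le\lim V_n^q/n=g$. By (4.5), $g'(C)\ge\gamma_C$. The minimality in lemma 3 then gives $g'\ge g$. □

REMARKS ON THEOREM 2: 1. Example 1 violates (A). An irreducible positive recurrent chain that does not satisfy Doeblin's condition violates (B) alone.

2. Condition (C) does not follow from (A) and (B). Let $C=\{1,2,\dots\}$, and give each state of $C$ an internal action that leads to $j$ with probability $2^{-j}$. Add finitely many absorbing states, and give each $j\in C$ an external action with a law $\mu_j$ on them. Then (A) and (B) hold. If there are two absorbing states and $\mu_j=(1-1/j,\,1/j)$, then (C) fails for $x$ equal to $0$ at the second absorbing state and $1$ elsewhere.

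3. The uniform bound of theorem 1(d) can fail for a vector gain. In the same model take three absorbing states, and let the $\mu_j$ be distinct points of a circle in the simplex, with $\mu_j\to\mu_1$. Every linear function attains its maximum on $\{\mu_j\}$, so (C) holds. Give reward $-1$ on $C$. Give the absorbing states rewards in $[0,1]$ for which $\mu_j$ is the only best exit. Then (1.2) yields $1+g(C)=2^{-j}(v_j-v_i)$ for $i\in C\setminus\{j\}$, so $\operatorname{sp}v\ge2^j$.

## 5. FINITE SEMI-MARKOVIAN MODELS

Now let $S$ be finite, and admit holding times as in [11]. The numbers $H_{ij}^k\ge0$ are continuous in $k$, vanish when $P_{ij}^k=0$, and satisfy $T_i^k=\sum_jH_{ij}^k>0$. Equation (1.2) becomes

$$v_i=\max_{k\in L(g,i)}\Big[q_i^k-\sum_jH_{ij}^kg_j+P_i^kv\Big].\tag{5.1}$$

For $i$ in a class $C$, let $p_i^k=1-P_i^k(C)$ be the probability of leaving the class.

THEOREM 3: *In this model,* (1.1) *and* (5.1) *have a solution for every reward if and only if*

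$$\text{the positive values of }p_i^k\text{ are bounded away from zero.}\tag{5.2}$$

*Proof:* **Necessity.** Put $q=\sqrt p$ on the classes and $q=0$ elsewhere. Let $(g,v)$ be a solution, and let $f$ attain the maxima in (5.1).

On an ergodic set of $f$, the gain $g$ is constant and $q(f)=0$. Averaging (5.1) over the stationary law shows that $g=0$ there. Since $g=P(f)g$, we get $g=0$ everywhere.

Thus $v_i\ge q_i^k+P_i^kv$ for all pairs, and by (4.1) $v$ is constant on classes. Therefore $\sqrt{p_i^k}\le p_i^k\operatorname{sp}v$, which gives (5.2).

**Sufficiency.** We first verify (A), (B), (C).

Call a non-empty set of pairs an *end component* if its pairs lead only to its own states and connect those states strongly. Every pair $(i,k)$ of an end component is internal. To see this, use $k$ at $i$. At each other state of the component, use a pair of the component that moves closer to $i$ with positive probability. This policy makes $i$ recurrent.

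By (5.2), the external actions at each state form a compact set. Divide $S$ into *blocks*: the classes, and the remaining single states. For $x\ge0$ constant on blocks, let $\hat Ux$ on a block be the maximum of $P_i^kx$ over its external pairs, or $0$ if it has none.

The sets $\{\hat U^m1=1\}$ decrease, so they stabilize at a union $B$ of blocks. Suppose $B\ne\emptyset$. Then each block of $B$ has an external pair leading only into $B$. Choose one such pair for each block, and take a minimal non-empty family of these blocks that is closed under the chosen pairs. Its chosen pairs and its internal pairs form an end component containing an external pair, which is impossible.

So $B=\emptyset$, and $\hat U^m1$ tends to zero geometrically. The function $\sum_{m\ge1}\hat U^m1$ is bounded, non-negative and satisfies (4.2). It therefore dominates $W$, and (A) holds.

Condition (B) holds because internal actions connect each class strongly and there are finitely many subsets.

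For (C), let $x$ solve (1.1). By compactness, each class $C$ outside $\Gamma(x)$ has an external pair $(j,k)$ with $P_j^kx=x(C)$. Define $f$ as follows:

- use that pair at $j$, and internal actions leading towards $j$ on the rest of $C$;
- use internal actions on $\Gamma(x)$;
- use a maximizer of (1.1) outside the classes.

Then $P(f)x=x$. An ergodic set of $f$ uses only internal pairs, so it lies in $\Gamma(x)$. Hence $\Gamma(x)$ is reached in finite expected time, and (C) holds.

It remains to account for the holding times. For real $s$, let $G_C(s)$ be the gain of the reward $q-sT$ in the internal model of $C$ with unit holding times. Since $T$ lies between two positive constants, $G_C$ is continuous and strictly decreasing, and it has a zero $\gamma_C$. Let $g$ be the function that lemma 3 attaches to these zeros, and put

$$\tilde q_i^k=q_i^k-\sum_jH_{ij}^kg_j+g_i.$$

On the internal pairs of $C$ we have $\tilde q=q-g(C)T+g(C)$. The internal gain of $\tilde q$ is therefore $g(C)+G_C(g(C))$. This is at most $g(C)$, with equality on $\Gamma(g)$. Lemma 4 solves (1.2) for the reward $\tilde q$, and that equation is (5.1). □

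REMARK: One of the sufficient conditions in [11] is that *all* positive transition probabilities be bounded away from zero. Theorem 3 shows that only the total probability of leaving a class matters. This probability tends to zero through positive values in example 1, and is identically zero in example 2. Since (5.2) is necessary, it follows from every condition on the transition law that guarantees solvability in this model.

## 6. HIGHER-ORDER OPTIMALITY CRITERIA

Let $S$ be finite, with unit holding times. Let $n(f)$ be the number of ergodic sets of $P(f)$, and let $P(f)^*$ be the Cesàro limit of its powers. The gain of $f$ is $g(f)=P(f)^*q(f)$. Its bias $w(f)$ is determined by

$$w=q(f)-g(f)+P(f)w,\qquad P(f)^*w=0.$$

A policy is *bias-optimal* if it has maximal gain in every state and, among such policies, maximal bias in every state.

Extending results of Hordijk [8] and of Sheu and Farn [12], Schweitzer proved the following [11, theorems 2 and 3]. If $n(f)$ is continuous, then for every reward and every $r\ge0$ there is a policy that lexicographically maximizes the first $r+1$ coefficient vectors of the Laurent expansion of the discounted return in the interest rate. Call such a policy *optimal to order $r$*. Order $1$ is bias optimality. We prove the converse.

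THEOREM 4: *For finite $S$ and unit holding times, the following are equivalent.*

*(a) $n(f)$ is continuous in $f$.*

*(b) For every reward and every $r$, some policy is optimal to order $r$.*

*(c) For every reward, some policy is bias-optimal.*

*Proof:* By the result just quoted, we need only show that (c) fails when (a) fails.

The number $n(f)=\dim\ker(I-P(f))$ is upper semicontinuous. If it is discontinuous, there are policies $f^m\to f^0$ with $n(f^m)<n(f^0)$. Passing to a subsequence, assume that the supports of the rows of $P(f^m)$ do not depend on $m\ge1$.

Change $f^0$ into $f^1$ one state at a time. At some step $n$ drops. Since $n$ depends only on the supports, we obtain a policy $f$, a state $i$ and actions $k_m\to f(i)$ with the following property: the policy $\phi_m$ obtained from $f$ by using $k_m$ at $i$ has $n(\phi_m)<n(f)$.

The ergodic sets of $f$ that do not contain $i$ are also ergodic for $\phi_m$. So $i$ lies in an ergodic set $E$ of $f$, and $i$ is transient for $\phi_m$.

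Let $a_j$ be the probability under $f$ of ever visiting $i$ from $j$, with $a_i=1$. Put $\ell(k)=1-P_i^ka$. Then $\ell(f(i))=0$ and $0<\ell(k_m)\to0$. With $Y=\{f(i),k_1,k_2,\dots\}$, define the continuous cost

$$c_j^k=\operatorname{dist}(k,f(j))\quad(j\ne i),\qquad c_i^k=\operatorname{dist}(k,Y)+\ell(k)^2.$$

At each state $j$ this cost vanishes only for $k=f(j)$. Take the reward

$$q_j^k=a_j-P_j^ka-c_j^k.$$

A policy $\phi$ has gain $-P(\phi)^*c(\phi)\le0$, and $f$ has gain $0$. So the maximal gain is $0$. For a maximal-gain policy, $c(\phi)$ vanishes on the recurrent states, and

$$w(\phi)=a-P(\phi)^*a-\sum_{t\ge0}P(\phi)^tc(\phi).\tag{6.1}$$

Hence $w(\phi)_i\le1$. Equality would require zero cost at all states accessible from $i$. Then $\phi$ would agree with $f$ on $E$, where $a=1$, and (6.1) would give $w(\phi)_i=0$. Therefore $w(\phi)_i<1$ for every maximal-gain policy.

Now consider $\phi_m$. It pays a cost only at the transient state $i$, so it has maximal gain. On its ergodic sets $a=0$. Starting from $i$, it visits $i$ on average $1/\ell(k_m)$ times, at a cost of $\ell(k_m)^2$ per visit. By (6.1),

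$$w(\phi_m)_i=1-\ell(k_m)\to1.$$

The supremum of the bias at $i$ is thus not attained. □

REMARK: Example 2 satisfies (5.2) but not (a). Its functional equations are solvable for every reward, yet some reward has no bias-optimal policy.

## 7. SUMMARY

For compact action spaces, solvability for every bounded reward has been characterized by the transition law alone.

- With a scalar gain and a Borel state space, it is equivalent to Doeblin's condition, uniformly over policies, together with weak communication.
- With a vector gain and a denumerable state space, it is equivalent to a bounded expected number of external steps, uniform mixing within the classes, and prompt access to the best exits.
- With finitely many states, only a gap in the probabilities of leaving a class is needed. The stronger requirement of a continuous number of subchains is the exact condition, for unit holding times, for bias optimality and for all higher orders.

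The vector-gain problem on uncountable state spaces is not settled here, and neither is the case of unbounded rewards.

## REFERENCES

1. M. AKIAN, S. GAUBERT and A. HOCHART, *Ergodicity Conditions for Zero-Sum Games*, Discrete Contin. Dyn. Syst., Vol. 35, 2015, pp. 3901-3931.
2. J. BATHER, *Optimal Decision Procedures for Finite Markov Chains, Parts II and III*, Adv. Appl. Prob., Vol. 5, 1973, pp. 521-553.
3. C. CASTAING and M. VALADIER, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics, Vol. 580, Springer, 1977.
4. R. CAVAZOS-CADENA, *Necessary and Sufficient Conditions for a Bounded Solution to the Optimality Equation in Average Reward Markov Decision Chains*, Systems Control Lett., Vol. 10, 1988, pp. 71-78.
5. R. CAVAZOS-CADENA, *Necessary Conditions for the Optimality Equation in Average-Reward Markov Decision Processes*, Appl. Math. Optim., Vol. 19, 1989, pp. 97-112.
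6. A. FEDERGRUEN, P. J. SCHWEITZER and H. C. TIJMS, *Denumerable Undiscounted Semi-Markov Decision Processes with Unbounded Rewards*, Math. Oper. Res., Vol. 8, 1983, pp. 298-313.
7. O. HERNÁNDEZ-LERMA, R. MONTES-DE-OCA and R. CAVAZOS-CADENA, *Recurrence Conditions for Markov Decision Processes with Borel State Space: a Survey*, Ann. Oper. Res., Vol. 28, 1991, pp. 29-46.
8. A. HORDIJK, *Dynamic Programming and Markov Potential Theory*, Mathematical Centre Tract, Vol. 51, Amsterdam, 1974.
9. M. LIN, *On the Uniform Ergodic Theorem*, Proc. Amer. Math. Soc., Vol. 43, 1974, pp. 337-340.
10. K. W. ROSS and R. VARADARAJAN, *Multichain Markov Decision Processes with a Sample Path Constraint: a Decomposition Approach*, Math. Oper. Res., Vol. 16, 1991, pp. 195-207.
11. P. J. SCHWEITZER, *On Undiscounted Markovian Decision Processes with Compact Action Spaces*, R.A.I.R.O. Recherche opérationnelle, Vol. 19, 1985, pp. 71-86.
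12. S. S. SHEU and K.-J. FARN, *A Sufficient Condition for the Existence of a Stationary 1-Optimal Plan in Compact Action Markovian Decision Processes*, in *Recent Developments in Markov Decision Processes*, Academic Press, London, 1980, pp. 111-126.
13. Y. WANG and G. ATIA, *Vector Bellman Theory for Multichain Robust Average-Reward Markov Decision Processes*, arXiv:2609.28792, 2026.
14. W. H. M. ZIJM, *The Optimality Equations in Multichain Denumerable State Markov Decision Processes with the Average Cost Criterion: the Bounded Cost Case*, Statistics and Decisions, Vol. 3, 1985, pp. 143-165.
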